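\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{exl}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\HH}{\mathcal H}
\newcommand{\e}{\epsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\Span}{span}

\title{Second order necessary conditions with a common multiplier and a common generalized Hessian for endpoints-constrained optimal control problems with $C^{1,1}$ data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}\small
{\bf Abstract}\quad We study an optimal control problem on a Riemannian manifold with endpoint equalities and inequalities and a closed control set. The data are only assumed to have Lipschitz first derivatives. We first show that Deng's second order necessary condition remains true, with a multiplier satisfying the maximum principle and a measurable selection of generalized Hessians. Both depend on the critical direction. We then determine when one choice serves a whole cone of critical directions, assuming that second order tangents to the control set can be chosen quadratically and uniformly on that cone. One choice suffices if the multiplier is unique up to a positive factor and the cone is ellipsoidal. It also suffices if the multipliers form a pointed two-dimensional cone and the directions form a linear space. For pointed cones of multipliers and closed convex cones of directions of finite dimension at least two, we give counterexamples in all the other cases. On linear spaces and half-spaces of such directions we obtain an index bound with no constraint qualification. The regularity $C^{1,1}$ cannot be replaced by $C^{1,\alpha}$ with $\alpha<1$.
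\\[3mm]
{\bf Keywords}\quad Optimal control, Second order necessary condition, Generalized Hessian, Ellipsoidal cone, Riemannian manifold
\\[3mm]
{\bf MSC (2020)}\quad 49K15, 49J52, 58E25, 90C46
\end{quote}

\section{Introduction}

This paper deals with second order necessary conditions for a control system on a manifold. The endpoints are subject to inequalities and equalities, the control takes values in a closed set, and the data need not be twice differentiable.

We begin with the geometric setting. Let $M$ be a smooth $n$-dimensional Riemannian manifold, with distance $\rho$, Levi-Civita connection $\nabla$ and exponential map $\exp$. Our conventions for the curvature are $R(X,Y)=\nabla_X\nabla_Y-\nabla_Y\nabla_X-\nabla_{[X,Y]}$ and $R(X,Y,Z,V)=\langle R(X,Y)Z,V\rangle$. We write $L_{xy}$ for parallel translation along the shortest geodesic between nearby points $x,y$, and $\tilde p$ for the vector dual to a covector $p$.

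Given $T>0$, $U\subset\R^m$, a map $f:[0,T]\times M\times\R^m\to TM$ with $f(t,y,u)\in T_yM$, and maps $\phi_0,\dots,\phi_j:M\times M\to\R$ and $\psi:M\times M\to\R^k$, the problem is:
\begin{description}
\item[$(OCP)$] Minimize $\phi_0(y(0),y(T))$ over absolutely continuous $y(\cdot)$ and integrable $u(\cdot)$ such that
\begin{gather*}
\dot y(t)=f(t,y(t),u(t)),\quad u(t)\in U,\quad\text{a.e. }t\in[0,T],\\
\phi_i(y(0),y(T))\le0\quad(i=1,\dots,j),\qquad\psi(y(0),y(T))=0.
\end{gather*}
\end{description}

For closed convex $U$, and for $C^2$ data with Lipschitz first derivatives, Deng \cite[Theorem 2.2]{D} proved that each critical direction has a Lagrange multiplier satisfying a second order inequality. That inequality contains the curvature tensor of $M$ and the second-order adjacent sets of $U$. It extends a theorem of Gilbert and Bernstein \cite{GB} and complements the spike variation result of Deng and Zhang \cite{DZ}. Nonconvex control sets and multipliers satisfying the maximum principle are treated, under various hypotheses, by Frankowska and Osmolovskii \cite{FO}, Ioffe \cite{I} and Osmolovskii \cite{O}. These second order conditions all use second derivatives of the data.

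For nonsmooth control problems, P\'ales and Zeidan \cite{PZ} use second order directional derivatives, and Angrisani and Rampazzo \cite{AR} obtain pointwise conditions through set-valued Lie brackets. For mathematical programs with $C^{1,1}$ data, Hiriart-Urruty, Strodiot and Nguyen \cite{HSN} show that, for each admissible direction, \emph{some} generalized Hessian has the right sign. A condition of that kind does not provide one quadratic form. So one cannot add the inequalities for different directions, or pass to a Jacobi equation. At an unconstrained minimum in finite dimensions one semidefinite generalized Hessian does exist, as follows from Jensen's lemma \cite[Appendix]{CIL}. We ask what remains of this for $(OCP)$.

Theorem \ref{t1} removes the $C^2$ assumption and the convexity of $U$ from Deng's condition. Our main results are Theorems \ref{t2} and \ref{t3}. They concern cones $\K$ of critical directions with a quadratic choice of second order tangents (Definition \ref{adm}). Suppose that the multipliers form a pointed cone of dimension $d$, and that $\dim\K\ge2$. The following table shows when one multiplier and one selection of generalized Hessians are guaranteed to serve all of $\K$.
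\begin{center}
\begin{tabular}{c|l}
$d=1$ & $\K$ is ellipsoidal\\
$d=2$ & $\K$ is a linear space\\
$d\ge3$ & no shape of $\K$ suffices
\end{tabular}
\end{center}
For every other pair $(d,\K)$, with $\K$ closed, convex and finite-dimensional, there is a counterexample. If $\K$ is a linear space, we also find one quadratic form with at most $\max\{d-2,0\}$ positive squares, or at most $d-1$ if pointedness is dropped.

For $C^2$ data, the first line of the table requires nothing of $\K$. The second line then corresponds to Yuan's lemma \cite{Y} (see also \cite{BT}), and the index bounds are of the type found in \cite[Chapter 20]{AS} and \cite{A}. Our contribution is to obtain such statements without second derivatives, and to find the cones on which one choice suffices.

As in \cite{GB,D}, we combine a separation argument with Brouwer's theorem. The second order Taylor polynomial of the endpoint map is replaced by a limit of its second order difference quotients. This limit is a $C^{1,1}$ map which need not be quadratic. We extract one Hessian from it at a point of contact with a smooth barrier, a device borrowed from the theory of viscosity solutions \cite{CIL}.

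Section 2 contains the statements, Section 3 the variations of trajectories, and Section 4 the proofs of the main results.

\section{Statement of the main results}

\subsection{Notations and assumptions}

Set $N=1+j+k$ and $L^q=L^q(0,T;\R^m)$. We fix a feasible pair $(\bar u,\bar y)$ with $\bar u\in L^2$. It is called \emph{locally optimal} if it is optimal among the feasible pairs for which $\rho(y(0),\bar y(0))+\|u-\bar u\|_{L^1}$ is sufficiently small. We assume:
\begin{description}
\item[$(C1)$] $U$ is closed.
\item[$(C2)$] The maps $\phi_i,\psi$ are $C^{1,1}$ near $(\bar y(0),\bar y(T))$. The map $f$ is measurable in $t$ and $C^1$ in $(y,u)$. The set $\bar y([0,T])$ is covered by finitely many charts in which, for a constant $K$ and all values of the arguments,
\begin{gather*}
|f(t,x,u)|+|f_x(t,x,u)|\le K(1+|u|),\qquad|f_u(t,x,u)|\le K,\\
|f_x(t,x,u)-f_x(t,x',u)|\le K(1+|u|)|x-x'|,\\
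|f_u(t,x,u)-f_u(t,x',u')|\le K(|x-x'|+|u-u'|).
\end{gather*}
\end{description}
If $U$ is compact, it is enough to have these bounds for $u$ near $U$, since $f$ can be cut off. Below, $K$ may change from line to line.

Put $H(t,y,p,u)=p(f(t,y,u))$. For $\ell=(\ell_0,\dots,\ell_j,\ell_\psi)\in\R^N$ put $\mathcal L(\cdot,\cdot;\ell)=\sum_i\ell_i\phi_i+\ell_\psi\cdot\psi$. The symbol $[t]$ stands for $(t,\bar y(t),\bar u(t))$. Let $p^\ell$ solve
\[
\nabla_{\dot{\bar y}}p^\ell=-\nabla_xf[t](p^\ell,\cdot),\qquad p^\ell(T)=d_2\mathcal L(\bar y(0),\bar y(T);\ell),
\]
and let $[t,\ell]$ stand for $(t,\bar y(t),p^\ell(t),\bar u(t))$. Let $I_A$ consist of $0$ and the indices $i\ge1$ with $\phi_i(\bar y(0),\bar y(T))=0$.

\begin{definition}
The set $\Lambda$ of \emph{multipliers} consists of all $\ell\ne0$ such that $\ell_i\le0$ for $i\in I_A$, $\ell_i=0$ for $i\in\{0,\dots,j\}\setminus I_A$, and
\[
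p^\ell(0)=-d_1\mathcal L(\bar y(0),\bar y(T);\ell),\qquad H[t,\ell]=\max_{u\in U}H(t,\bar y(t),p^\ell(t),u)\quad\text{a.e.}
\]
We set $d=\dim\Span\Lambda$, and call $\Lambda$ \emph{pointed} if $\Lambda\cap(-\Lambda)=\emptyset$.
\end{definition}

For $z=(\xi,v)\in T_{\bar y(0)}M\times L^1$, let $X_z$ solve
\[
\nabla_{\dot{\bar y}}X_z=\nabla_xf[t](\cdot,X_z)+\nabla_uf[t](\cdot,v),\qquad X_z(0)=\xi.
\]
Let $Dz=(D_0z,\dots,D_jz,D_\psi z)\in\R^N$ be the differential of $(\phi_0,\dots,\phi_j,\psi)$ at $(\bar y(0),\bar y(T))$, applied to $(X_z(0),X_z(T))$. We call $z$ a \emph{direction} if $v\in L^2$. A direction is \emph{critical} if $D_\psi z=0$, $D_iz\le0$ for $i\in I_A$, and the set
\[
\mathcal B(z)=\Big\{\sigma\in L^1;\ \int_0^T\dist\big(\bar u+\e v+\e^2\sigma,U\big)\,dt=o(\e^2)\text{ as }\e\to0^+\Big\}
\]
is nonempty. In that case we write $I(z)=\{i\in I_A;\ D_iz=0\}$.

Next we define generalized Hessians. A symmetric matrix $A$ is identified with the form $A(x)=\langle Ax,x\rangle$. For a quadratic form $A$ on a vector space, $\ind_+A$ is the supremum of the dimensions of the subspaces on which $A$ is positive definite. For a symmetric matrix $S$ write $\Delta_S\varphi=\tr(S\varphi'')$. If $h$ is $C^{1,1}$ near the origin of a Euclidean space, set
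\begin{equation}\label{supp}
s(h,S)=\sup_\varphi\limsup_{\e\to0^+}\int(\Delta_Sh)(\e x)\varphi(x)\,dx
=\sup_\varphi\limsup_{\e\to0^+}\frac1{\e^2}\int h(\e x)\Delta_S\varphi(x)\,dx,
\end{equation}
where $\varphi$ runs over the smooth compactly supported probability densities. The function $s(h,\cdot)$ is finite and sublinear. Hence it is the support function of a nonempty compact convex set of symmetric matrices, denoted by $\partial^2h$. The construction is in the spirit of the Michel--Penot subdifferential \cite{MP}.

By the first formula in (\ref{supp}), $\partial^2h$ is contained in the generalized Hessian of \cite{HSN} at $0$, so our necessary conditions also hold with that larger set. By the second, $\partial^2h$ does not change when an affine function or a $C^{1,1}$ function of order $o(|x|^2)$ is added to $h$. In particular, $\partial^2h$ reduces to the usual Hessian if $h$ has a second order Taylor expansion at $0$.

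We apply this to the following functions, defined near the origins of $T_{\bar y(t)}M\times\R^m$ and $T_{\bar y(0)}M\times T_{\bar y(T)}M$:
\begin{align*}
\hat H^\ell_t(x,w)&=p^\ell(t)\big(L_{y\bar y(t)}f(t,y,\bar u(t)+w)\big),\qquad y=\exp_{\bar y(t)}x,\\
\hat{\mathcal L}^\ell(x_0,x_1)&=\mathcal L(\exp_{\bar y(0)}x_0,\exp_{\bar y(T)}x_1;\ell).
\end{align*}

\begin{definition}
A \emph{triple} $\mu=(\ell,W,\Gamma)$ consists of $\ell\in\R^N$, a measurable $W(\cdot)$ with $W(t)\in\partial^2\hat H_t^\ell$ a.e., and $\Gamma\in\partial^2\hat{\mathcal L}^\ell$. It is a \emph{second order multiplier} if $\ell\in\Lambda$. Its second variation is the quadratic form
\[
Q_\mu(z)=\int_0^T\Big\{W(t)\big(X_z(t),v(t)\big)-R\big(\tilde p^\ell(t),X_z(t),f[t],X_z(t)\big)\Big\}dt+\Gamma\big(X_z(0),X_z(T)\big).
\]
Here $W(t)$ and $\Gamma$ are evaluated as quadratic forms on the product spaces.
\end{definition}

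\subsection{Main results}

We start with a single direction.

\begin{thm}\label{t1}
Assume $(C1)$, $(C2)$, and let $(\bar u,\bar y)$ be locally optimal. For each critical direction $z$ there is a second order multiplier $\mu=(\ell,W,\Gamma)$, with $\ell_i=0$ for $i\in\{0,\dots,j\}\setminus I(z)$, such that
\begin{equation}\label{one}
\int_0^T\nabla_uH[t,\ell](\sigma(t))\,dt+\frac12Q_\mu(z)\le0,\qquad\forall\,\sigma\in\mathcal B(z).
\end{equation}
\end{thm}

\begin{rem}\rm
For $C^2$ data, $W$ and $\Gamma$ are the covariant Hessians, and (\ref{one}) is the inequality of \cite[Theorem 2.2]{D}. That theorem assumes that $\e^{-2}\dist(\bar u+\e v,U)$ is dominated by a square integrable function, and takes $\sigma\in L^2$ with $\dist(\bar u+\e v+\e^2\sigma,U)=o(\e^2)$ a.e. Such a $\sigma$ lies in $\mathcal B(z)$ by dominated convergence. Also, the maximum condition implies that $\nabla_uH[t,\ell]$ is nonpositive on the adjacent cone to $U$ at $\bar u(t)$. So, with $f$ defined for all $u$ as in $(C2)$, Theorem \ref{t1} contains Deng's theorem.
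\end{rem}

To obtain one quadratic form on a cone of directions, the first term of (\ref{one}) has to be quadratic too.

\begin{definition}\label{adm}
Let $Z$ be a linear space of directions, of any dimension, and let $z\mapsto\sigma_z$ be a quadratic map from $Z$ to $L^1$. A convex cone $\K\subset Z$ of critical directions is \emph{admissible} if
\[
\int_0^T\dist\big(\bar u+\e v+\e^2\sigma_z,U\big)\,dt=o(\e^2),
\]
uniformly for $z=(\xi,v)$ in each bounded finite-dimensional subset of $\K$. For a triple $\mu$ we then set
\[
\mathcal Q_\mu(z)=2\int_0^T\nabla_uH[t,\ell](\sigma_z(t))\,dt+Q_\mu(z),\qquad z\in Z.
\]
\end{definition}

For instance, $\sigma_z=0$ works for bounded $v$ supported where $\bar u$ stays away from $\partial U$. If $\bar u$ takes values in a compact $C^2$ submanifold without boundary contained in $U$, and the $v$ are bounded and tangent to it, one can take $\sigma_z=\frac12\mathrm{II}(v,v)$, where $\mathrm{II}$ is the second fundamental form.

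\begin{definition}
A cone is \emph{ellipsoidal} if it has the form $\{z\in Z;\ a(z)\ge\sqrt{b(z)}\}$, where $Z$ is a linear space, $a$ is a linear form and $b$ is a nonnegative quadratic form on $Z$.
\end{definition}

Linear spaces, half-spaces and Lorentz cones are ellipsoidal. So is a cone given by two linear inequalities $a_1\ge0$, $a_2\ge0$, since these amount to $a_1+a_2\ge|a_1-a_2|$. The orthant of $\R^3$ is not ellipsoidal.

\begin{thm}\label{t2}
Assume $(C1)$, $(C2)$, let $(\bar u,\bar y)$ be locally optimal, and let $\K\subset Z$ be admissible. In each of the following cases there is a second order multiplier $\mu$ with the stated property.
\begin{description}
\item[(i)] If $\Lambda$ is a ray and $\K$ is ellipsoidal, then $\mathcal Q_\mu\le0$ on $\K$.
\item[(ii)] If $\Lambda$ is pointed and $\K=Z$, then $\ind_+\mathcal Q_\mu\le\max\{d-2,0\}$ on $Z$. In particular, $\mathcal Q_\mu\le0$ on $Z$ if $d\le2$.
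\item[(iii)] If $\K$ is $Z$ or a half-space $\{a\ge0\}$ of $Z$, then $\ind_+\mathcal Q_\mu\le d-1$ on $Z$, with no assumption on $\Lambda$.
\end{description}
\end{thm}

If $\dim\K\le1$, Theorem \ref{t1} already gives $\mathcal Q_\mu\le0$ on $\K$. The next theorem shows that, for pointed $\Lambda$, no further pair consisting of $d$ and a finite-dimensional closed convex cone has this property in general. It also shows that the regularity cannot be lowered in the H\"older scale.

\begin{thm}\label{t3}
{\bf(i)} Let $d\ge1$, and let $U\subset\R^m$ be a closed convex cone of dimension at least two. Exclude the case where $d=1$ and $U$ is ellipsoidal, and the case where $d=2$ and $U$ is a linear space. Then there are a problem $(OCP)$ with control set $U$ and an optimal pair satisfying $(C2)$ such that: $\Lambda$ is pointed and $\dim\Span\Lambda=d$; the directions $(0,v)$ with constant $v\in U$ form an admissible cone $\K$ with $\sigma_z=0$; and for every second order multiplier $\mu$ there is $z\in\K$ with $\mathcal Q_\mu(z)>0$.

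{\bf(ii)} For each $\alpha\in(0,1)$, Theorem \ref{t1} becomes false if $\psi$ is only required to be $C^{1,\alpha}$. This is so even if $U$ is compact and convex, $\Lambda$ is a ray, and $\hat H^\ell_t$, $\hat{\mathcal L}^\ell$ are polynomials for $\ell\in\Lambda$.
\end{thm}

The following example shows what is gained by having one Hessian for several directions.

\begin{exl}
On $\R^2=\mathbb C$ let $V(y)=\frac12|y|^2+\mathrm{Re}(y^2|y|^{\mathrm i/5})$, with $V(0)=0$. This function is $C^{1,1}$. Minimize $\int_0^T(\frac12|u|^2-V(y))\,dt$ subject to $\dot y=u$, $|u|\le1$ and $y(0)=y(T)=0$. The control $\bar u=0$ satisfies the conclusion of Theorem \ref{t1} for every $T$, while Theorem \ref{t2} shows that it is not locally optimal for $T\ge\pi\sqrt2$.
\end{exl}

{\it Solution.} Add the running cost as a state variable. Then $\Lambda$ is a ray. For $\ell_0=-1$ we have $\nabla_uH[t,\ell]=0$ and
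\[
Q_\mu(z)=\int_0^T\{A(t)(X(t))-|\dot X(t)|^2\}\,dt,\qquad A(t)\in\partial^2V.
\]
Each function $V_\theta(y)=\frac12|y|^2+\mathrm{Re}(e^{\mathrm i\theta}y^2|y|^{\mathrm i/5})$ equals $\e^{-2}V(\e y)$ along a sequence $\e\to0$. So its Hessians at nonzero points lie in $\partial^2V$. Given $X\ne0$, choose $\theta$ with $V_\theta(X)=-\frac12|X|^2$. Taylor's formula gives $A\in\partial^2V$ with $A(X)=-|X|^2$. Hence (\ref{one}) holds with a selection depending on the direction.

On the other hand, $\Delta V\ge2-|(2+\mathrm i/5)^2-4|>1$, so $\tr A>1$ for all $A\in\partial^2V$. Consider the directions with $X=\sin(\pi t/T)$ and $X=\mathrm i\sin(\pi t/T)$. For any one selection $A(\cdot)$, the sum of their second variations exceeds $T/2-\pi^2/T$. Now apply Theorem \ref{t2}(i) to their span. $\Box$

\section{Variations of trajectories}

In this section $(C1)$ and $(C2)$ are in force. A parallel orthonormal frame along $\bar y$ identifies each $T_{\bar y(t)}M$ with $\R^n$. Write a nearby pair as $y(t)=\exp_{\bar y(t)}x(t)$, $u=\bar u+w$.

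The velocity $\dot y(t)$ is the value at $s=1$ of the Jacobi field along $s\mapsto\exp_{\bar y(t)}(sx(t))$ with initial value $f[t]$ and initial derivative $\dot x(t)$. Thus $L_{y\bar y}\dot y=J_0(t,x)f[t]+J_1(t,x)\dot x$. The matrices $J_0,J_1$ are smooth in $x$ near $0$, with derivatives bounded uniformly in $t$. The Jacobi equation gives
\[
J_0=\mathrm{Id}-\tfrac12R(\cdot,x)x+O(|x|^3),\qquad J_1=\mathrm{Id}+O(|x|^2).
\]
So the state equation becomes
\[
\dot x=F(t,x,w):=J_1^{-1}\big(L_{y\bar y(t)}f(t,y,\bar u(t)+w)-J_0f[t]\big),\qquad F(t,0,0)=0.
\]
By the symmetries of $R$, for fixed $t$,
\begin{equation}\label{curv}
p^\ell(t)F(t,x,w)=\hat H^\ell_t(x,w)-\hat H^\ell_t(0,0)-\tfrac12R(\tilde p^\ell(t),x,f[t],x)+O(|(x,w)|^3).
\end{equation}

Write $F=\nabla_xf[t]x+\nabla_uf[t]w+r(t,x,w)$ and $\kappa=1+|\bar u|$. The map $F$ satisfies the bounds in $(C2)$ with $\kappa(t)+|w|$ in place of $1+|u|$. Since $F_w$ is Lipschitz in $x$, the derivative $F_x$ is Lipschitz in $w$ with the same constant. Therefore
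\begin{equation}\label{rem}
|r|\le K(\kappa|x|^2+|w|^2),\quad|r_x|\le K(\kappa|x|+|w|),\quad|r_w|\le K\min\{1,|x|+|w|\}.
\end{equation}

By Gronwall's inequality, for small $(\xi,w)\in\R^n\times L^1$ the solution with $x(0)=\xi$ exists on $[0,T]$ and is a Lipschitz function of $(\xi,w)$ in the uniform norm. Let $\Phi(\xi,w)\in\R^N$ be the value of $(\phi_0-\phi_0(\bar y(0),\bar y(T)),\phi_1,\dots,\phi_j,\psi)$ at its endpoints. Let $r_*(x_0,x_1)$ be the remainder in the first order expansion of this endpoint function in normal coordinates. Define the $N\times n$ matrix $P(t)$ by $\ell^\top P(t)=p^\ell(t)$ for all $\ell$. Variation of constants gives
\begin{align}
\Phi(\xi,w)&=\Phi(0)+D(\xi,w)+\int_0^TP(t)r(t,x,w)\,dt+r_*(x(0),x(T)),\label{exact}\\
\ell\cdot D(\xi,w)&=\big(d_1\mathcal L(\bar y(0),\bar y(T);\ell)+p^\ell(0)\big)(\xi)+\int_0^T\nabla_uH[t,\ell](w)\,dt.\label{dual}
\end{align}
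For a direction $z=(\xi,v)$ and small $\e>0$, set
\[
G_\e(z)=\frac1{\e^2}\Big(\int_0^TP(t)r(t,\e X_z,\e v)\,dt+r_*(\e X_z(0),\e X_z(T))\Big).
\]

Fix a countable dense set $U_0\subset U$, and put $\mathbf n(t,\omega)=P(t)F(t,0,\omega-\bar u(t))$. Let $\mathcal T\subset(0,T)$ be the set of common Lebesgue points of $\kappa$ and of all $\mathbf n(\cdot,\omega)$, $\omega\in U_0$. It has full measure.

\begin{pro}\label{exp}
Fix finitely many $(\tau_i,\omega_i)\in\mathcal T\times U_0$. Let $z=(\xi,v)$ range over a bounded subset of a finite-dimensional space of directions, let $\eta\in\R^n$ and $a_i\ge0$ be bounded, let $|\sigma|$ be dominated by a fixed integrable function, and let $\|e_\e\|_{L^1}=o(\e^2)$ uniformly. Let $E_i$ be an interval of length $\e^2a_i$ starting at $\tau_i$; intervals with the same $\tau_i$ are placed one after another. Put $w=\omega_i-\bar u$ on $E_i$ and $w=\e v+\e^2\sigma+e_\e$ elsewhere. Then, uniformly,
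\[
\Phi(\e\xi+\e^2\eta,w)=\Phi(0)+\e Dz+\e^2\Big(G_\e(z)+D(\eta,\sigma)+\sum_ia_i\mathbf n(\tau_i,\omega_i)\Big)+o(\e^2).
\]
\end{pro}

{\bf Proof.} Let $E=\bigcup E_i$. All the functions $|v|$ are dominated by one square integrable function. The Lebesgue point property and the Cauchy--Schwarz inequality give
\begin{equation}\label{small}
\int_E\kappa\,dt=O(\e^2),\qquad\int_E\big(\e|v|+\e^2|v|^2+\e^2|\sigma|\big)dt=o(\e^2).
\end{equation}
Hence $\|w-\e v\|_{L^1}=O(\e^2)$ and $x=O(\e)$. By (\ref{rem}), $\int|r(t,x,w)|\,dt=O(\e^2)$, so Gronwall's inequality gives $x-\e X_z=O(\e^2)$. By the bound on $r_x$, replacing $x$ by $\e X_z$ in (\ref{exact}) causes an error $O(\e^3)$.

Outside $E$, replacing $r(t,\e X_z,w)$ by $r(t,\e X_z,\e v)$ causes an error of at most
\[
K\|e_\e\|_{L^1}+K\e^2\int_0^T|\sigma|\min\{1,\e|X_z|+\e|v|+\e^2|\sigma|\}\,dt=o(\e^2).
\]
On $E_i$ we have $P(\nabla_uf[t]w+r(t,\e X_z,w))=\mathbf n(t,\omega_i)+O(\e\kappa)$. The integral of this over $E_i$ is $\e^2a_i\mathbf n(\tau_i,\omega_i)+o(\e^2)$. Finally, by (\ref{small}), the integral of $P(\nabla_uf[t](\e v+\e^2\sigma)+r(t,\e X_z,\e v))$ over $E$ is $o(\e^2)$. Inserting these estimates in (\ref{exact}) proves the claim. $\Box$

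\medskip
We now turn to the triples.

\begin{lem}\label{comp}
The map $t\mapsto\partial^2\hat H_t^\ell$ is measurable for each $\ell$. The triples with $|\ell|\le1$ form a compact set in a topology for which $\ell$ and each $Q_\mu(z)$ are continuous functions of $\mu$.
\end{lem}

{\bf Proof.} In (\ref{supp}) one may restrict $\e$ to the rationals and $\varphi$ to a countable family which is dense in the integral norm. So $s(\hat H^\ell_t,S)$ is measurable in $t$, and the first claim follows from \cite[Chapter 8]{AF}.

For $|\ell|\le1$, the blocks $W_{xx}/\kappa$, $W_{xw}$, $W_{ww}$ and the matrix $\Gamma$ are bounded by a constant. Give these blocks the weak-$*$ topology of essentially bounded functions. Then $Q_\mu(z)$ is continuous in $\mu$. If a net of triples $(\ell_\alpha,W_\alpha,\Gamma_\alpha)$ converges to $(\ell,W,\Gamma)$, subadditivity of $s(\cdot,S)$ gives
\[
\tr(SW_\alpha(t))\le s(\hat H^\ell_t,S)+K\kappa(t)|\ell_\alpha-\ell||S|\quad\text{a.e.}
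\]
Passing to the limit for a countable dense set of $S$, we get $W(t)\in\partial^2\hat H^\ell_t$ a.e. The same argument applies to $\Gamma$. Compactness follows from the Banach--Alaoglu theorem. $\Box$

\begin{pro}\label{lim}
Let $Z$ be a finite-dimensional space of directions, with any Euclidean structure. Along some sequence $\e\to0^+$, the maps $G_\e$ converge locally uniformly on $Z$ to a map $G$ with Lipschitz derivative and $G(0)=0$, $G'(0)=0$. For each $\ell\in\R^N$ and a.e.\ $z\in Z$,
\begin{equation}\label{chain}
(\ell\cdot G)''(z)\in\{Q_\mu|_Z;\ \mu\text{ is a triple with first component }\ell\}.
\end{equation}
\end{pro}

{\bf Proof.} We have $G_\e(0)=0$ and $G_\e'(0)=0$. By the Lipschitz bounds for $F_x$ and $F_w$, on a ball of radius $c$ and for small $\e$, the map $G_\e'$ has Lipschitz constant at most $K(1+\e c)$. The Arzel\`a--Ascoli theorem gives $G$.

Next, let $h$ be as in (\ref{supp}), and put $h_\e(x)=\e^{-2}(h(\e x)-h(0)-\e h'(0)x)$. Let $\Theta$ be a linear map from $Z$ to the space on which $h$ is given, and $\varphi$ a smooth compactly supported probability density on $Z$. We claim that
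\begin{equation}\label{push}
\limsup_{\e\to0^+}\int_Zh_\e(\Theta z)\Delta_S\varphi(z)\,dz\le s(h,\Theta S\Theta^\top).
\end{equation}
Let $\chi_\delta$ be a standard mollifier. The $h_\e$ are equi-Lipschitz on bounded sets, so replacing $h_\e$ by $h_\e*\chi_\delta$ changes the integral by $O(\delta)$, uniformly in small $\e$. After integration by parts, the new integral equals $\int h_\e\,\Delta_{\Theta S\Theta^\top}\varphi_\delta\,dx$, where $\varphi_\delta(x)=\int\chi_\delta(\Theta z-x)\varphi(z)\,dz$. This is again a smooth compactly supported probability density. Letting $\e\to0$ and then $\delta\to0$ proves (\ref{push}).

Apply (\ref{push}) to $h_t=p^\ell(t)F(t,\cdot,\cdot)$ with $\Theta_tz=(X_z(t),v(t))$, and to $\hat{\mathcal L}^\ell$ with $\Theta_*z=(X_z(0),X_z(T))$. By (\ref{rem}) we may use Fatou's lemma in $t$, and obtain
\[
\int_Z\tr\big(S(\ell\cdot G)''\big)\varphi\,dz\le\int_0^Ts(h_t,\Theta_tS\Theta_t^\top)\,dt+s(\hat{\mathcal L}^\ell,\Theta_*S\Theta_*^\top).
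\]
By (\ref{curv}), $\partial^2h_t$ is the translate of $\partial^2\hat H^\ell_t$ by the form $-R(\tilde p^\ell(t),x,f[t],x)$. Selecting measurable maximizers \cite[Chapter 8]{AF}, we see that the right side is the support function, at $S$, of the compact convex set in (\ref{chain}). Since $S$ and $\varphi$ are arbitrary, (\ref{chain}) follows. $\Box$

\section{Proof of the main results}

Section \ref{s41} treats a finite-dimensional problem. Section \ref{s42} reduces $(OCP)$ to it, and Section \ref{s43} contains the counterexamples.

\subsection{An optimization problem}\label{s41}

Let $Z\ne\{0\}$ be a Euclidean space. For $\ell\in\R^N$ let $\HH_\ell$ be a nonempty convex set of quadratic forms on $Z$. Assume that $\HH_{c\ell}=c\HH_\ell$ for $c>0$, and that $\{(\ell,A);\ |\ell|\le1,\ A\in\HH_\ell\}$ is compact. Let $\mathcal G$ be the class of maps $g:Z\to\R^N$ with Lipschitz derivative such that $g(0)=0$, $g'(0)=0$, and $(\ell\cdot g)''\in\HH_\ell$ a.e.\ for every $\ell$.

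The condition on Hessians is preserved by mollification and by locally uniform limits within a uniformly $C^{1,1}$ family. The Arzel\`a--Ascoli theorem therefore gives the following rescaling property.
\begin{description}
\item[$(R)$] If $g\in\mathcal G$ and $z_\nu\ne0$, then along a subsequence $z_\nu/|z_\nu|\to z_*$, and $|z_\nu|^{-2}g(|z_\nu|\,\cdot)$ converges locally uniformly to some $g^*\in\mathcal G$.
\end{description}

\begin{lem}\label{touch}
Let $g\in\mathcal G$, and let $z_*$ be a local minimizer of $\theta(g(z))+\zeta(z)$, where $\theta$ is $C^2$ near $g(z_*)$ and $\zeta$ is $C^2$ near $z_*$. Put $\ell=-\theta'(g(z_*))$. Then some $A\in\HH_\ell$ satisfies
\[
A\le\zeta''(z_*)+g'(z_*)^\top\theta''(g(z_*))\,g'(z_*).
\]
\end{lem}

{\bf Proof.} Let $g_\nu$ be mollifications of $g$, converging to it locally in $C^1$. The functions $\theta(g_\nu(z))+\zeta(z)+|z-z_*|^4$ have local minimizers $z_\nu\to z_*$. Put $\ell_\nu=-\theta'(g_\nu(z_\nu))$ and $A_\nu=(\ell_\nu\cdot g_\nu)''(z_\nu)\in\HH_{\ell_\nu}$. Write the classical second order condition at $z_\nu$, and pass to the limit along a subsequence. $\Box$

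\medskip
Let $C\subset\R^N$ be a convex cone containing $0$, with relative interior $\ri C$ and polar $C^\circ=\{\ell;\ \ell\cdot c\le0\ \forall c\in C\}$. Let $\pi$ be the orthogonal projection onto $C^\perp$. We call $z$ a \emph{descent point} of $g$ if $g(z)\in-\ri C$ and $\pi g'(z)$ maps $Z$ onto $C^\perp$.

\begin{thm}\label{fd}
Let $g\in\mathcal G$ and $\dim\Span C^\circ\le d$, where $d\ge1$.
\begin{description}
\item[(i)] If $\ell\cdot g\le0$ on an ellipsoidal cone $\K$ which spans $Z$, then some $A\in\HH_\ell$ is nonpositive on $\K$.
\item[(ii)] If $\Int C\ne\emptyset$ and $g$ has no descent point, then there are $\ell\in C^\circ\setminus\{0\}$ and $A\in\HH_\ell$ with $\ind_+A\le\max\{d-2,0\}$.
\item[(iii)] If $g$ has no descent point in $\{a>0\}$, where $a\ne0$ is a linear form, then there are $\ell\in C^\circ\setminus\{0\}$ and $A\in\HH_\ell$ with $\ind_+A\le d-1$.
\end{description}
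\end{thm}

{\bf Proof of (i).} Write $\K=\{a\ge\sqrt b\}$. If the concave function $a-\sqrt b$ is nowhere positive, then $b=a^2$ on an open set, hence everywhere, and $\K$ is a half-space or $Z$. As quadratic forms are even, we may then replace $\K$ by a half-space, described with $b=0$. So we can assume that $a-\sqrt b$ is positive somewhere. Then $q=a^2-b$ is positive on $\Int\K$ and zero on $\partial\K$.

Fix $\gamma>0$, and let
\[
\tau=\inf_{z\in\Int\K}\frac{\gamma|z|^2-\ell\cdot g(z)}{q(z)}\in[0,\infty).
\]
Apply $(R)$ to a minimizing sequence. Then $\ell\cdot g^*\le0$ on $\K$, and the function $\gamma|z|^2-\ell\cdot g^*(z)-\tau q(z)$ is nonnegative on $\K$ and zero at the unit vector $z_*\in\K$. Hence $\tau q(z_*)\ge\gamma$, so $z_*\in\Int\K$. Lemma \ref{touch}, with $\theta(y)=-\ell\cdot y$, gives $A\in\HH_\ell$ with $A(z)\le2\gamma|z|^2-2\tau q(z)$ on $Z$. Thus $A(z)\le2\gamma|z|^2$ on $\K$. Let $\gamma\to0$ and use compactness.

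\medskip
For the other two parts, let $V=\Span C^\circ$ and let $\Pi$ be the orthogonal projection onto $V$. Note that $\overline C+V^\perp=\overline C$. Also $V\ne\{0\}$, since otherwise $C=\R^N$ and every point is a descent point.

\medskip
{\bf Proof of (ii).} Let $\mathcal D=-\overline C\cap V$. Then $\Pi g(z)$ never lies in $\Int_V\mathcal D$. Fix $y_0\in\Int_V\mathcal D$ and a unit vector $e\in\ri C^\circ$. The set $\mathcal D_1=\{y\in\mathcal D;\ e\cdot y=1\}$ is compact and convex, and it generates $\mathcal D$. For $\gamma>0$ put $g_\gamma(z)=g(z)-\gamma|z|^2y_0$. Lemma \ref{touch} applies to such maps, with $\HH_\ell$ translated by $-2\gamma(\ell\cdot y_0)\mathrm{Id}$. We shall find $\ell\in C^\circ\setminus\{0\}$ and $A\in\HH_\ell$ with
\begin{equation}\label{rank}
A\le2\gamma(\ell\cdot y_0)\mathrm{Id}+B,\qquad\mathrm{rank}\,B\le\max\{d-2,0\}.
\end{equation}
Dividing by $|\ell|$ and letting $\gamma\to0$ then proves (ii).

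If $e\cdot g_\gamma\le0$ on $Z$, then $0$ minimizes $-e\cdot g_\gamma$, and Lemma \ref{touch} gives (\ref{rank}) with $\ell=e$, $B=0$. Otherwise, put $\chi(y)=\dist(\Pi y/(e\cdot y),\mathcal D_1)$ for $e\cdot y>0$, and
\[
\tau=\inf\{\chi(g_\gamma(z));\ e\cdot g_\gamma(z)>0\}.
\]
Apply $(R)$ to a minimizing sequence $z_\nu$. Put $g^*_\gamma(z)=g^*(z)-\gamma|z|^2y_0$ and $y_*=g_\gamma^*(z_*)$. Since $\Pi g^*(z_*)\notin\Int_V\mathcal D$, we have $\Pi y_*\notin\mathcal D$, and in particular $\Pi y_*\ne0$. The ratios $|\Pi g_\gamma(z_\nu)|/(e\cdot g_\gamma(z_\nu))$ are bounded, so $e\cdot y_*>0$. As $\chi$ is continuous and homogeneous of degree zero, $\chi(y_*)=\tau>0$, and $\chi(g^*_\gamma(z))\ge\tau$ near $z_*$.

Let $y_1\in\mathcal D_1$ be nearest to $\Pi y_*/(e\cdot y_*)$, and write $\Pi y_*/(e\cdot y_*)=y_1+\tau e'$ with $|e'|=1$. Set
\[
\theta(y)=|\Pi y-(e\cdot y)y_1|-\tau\,e\cdot y.
\]
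Then $\theta$ is smooth near $y_*$, and $\theta\circ g_\gamma^*$ has the local minimum $0$ at $z_*$. The linear map inside the norm takes values in $V\cap e^\perp$, whose dimension is at most $d-1$. So $\theta''(y_*)$ has rank at most $d-2$. The vector $\ell=-\theta'(y_*)$ lies in $V$, and for $y\in\mathcal D_1$ we have $\ell\cdot y=\tau-e'\cdot(y-y_1)\ge\tau>0$. Hence $\ell\in C^\circ\setminus\{0\}$, and Lemma \ref{touch} gives (\ref{rank}).

\medskip
{\bf Proof of (iii).} We use penalization, as is done for smooth maps in \cite{A}. Suppose that the conclusion fails. By compactness there is $\gamma>0$ such that, for all unit $\ell\in C^\circ$, each $A\in\HH_\ell$ has at least $d$ eigenvalues greater than $2\gamma$. By Lemma \ref{touch}, the following situation is then impossible:
\begin{description}
\item[$(*)$] $\theta\circ g+\zeta$ has a local minimizer at which $\zeta''=2\gamma\,\mathrm{Id}$, $-\theta'$ is a unit vector of $C^\circ$, and $\mathrm{rank}\,\theta''\le d-1$.
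\end{description}

{\it Step 1. There is $z_*$ with $a(z_*)>0$ and $g(z_*)\in-\ri C$.} For $c\in\ri C$, minimize
\[
\dist(g(z)+c,-\overline C)+\gamma|z|^2-a(z)
\]
over $\{a\ge0\}$. This function is coercive, and nonnegative on $\{a=0\}$. Since $|g(z)|\le K|z|^2$, it takes a negative value if $|c|$ is small. Fix such a $c$. Then a minimizer $z_*$ has $a(z_*)>0$.

Let $y_1\in-\overline C$ be nearest to $g(z_*)+c$. Then $g(z_*)+c-y_1\in-C^\circ$. The function $\theta(y)=|\Pi(y+c-y_1)|$ is at least $\dist(y+c,-\overline C)$, with equality at $y=g(z_*)$. If $\theta(g(z_*))>0$, we are in situation $(*)$. Hence $g(z_*)\in-c-\overline C\subset-\ri C$.

{\it Step 2. Choice of a zero of maximal rank.} Put $h=\pi g$ and $r=\dim C^\perp$. Since $C^\perp\subset C^\circ$, we have $r\le d$. By Step 1, the open set
\[
\mathcal O=\{z;\ a(z)>0,\ g(z)-h(z)\in-\ri C\}
\]
contains a zero of $h$. Among the zeros in $\mathcal O$, choose one, $z_1$, at which the rank $r_1$ of $h'$ is largest. It is not a descent point, so $r_1<r$. Let $\pi_1$ be the orthogonal projection onto the range of $h'(z_1)$, and $h_1=\pi_1g$. Then $h_1$ is a submersion onto that range near $z_1$.

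We claim that $h(z_0)=0$ whenever $h_1(z_0)=0$ and $z_0$ is close to $z_1$. Let $\hat z$ minimize $|h(z)|+\gamma|z-z_0|^2$ over $Z$. Since $\gamma|\hat z-z_0|^2\le|h(z_0)|$, the point $\hat z$ is also close to $z_1$. If $h(\hat z)\ne0$, we are in situation $(*)$ with $\theta(y)=|\pi y|$. So $h(\hat z)=0$, and maximality of $r_1$ gives $\ker h'(\hat z)=\ker h_1'(\hat z)$. Along this kernel $|h|$ grows at most quadratically from $\hat z$. Minimality therefore forces $z_0-\hat z$ to be orthogonal to the kernel. As $h_1$ vanishes at both points,
\[
|z_0-\hat z|\le K|h_1'(\hat z)(z_0-\hat z)|\le K'|z_0-\hat z|^2,
\]
with constants independent of $z_0$. Thus $\hat z=z_0$, which proves the claim.

{\it Step 3. Contradiction.} Take a unit vector $\ell\in C^\perp$ orthogonal to the range of $h'(z_1)$. Near $z_1$, the function $\ell\cdot g$ vanishes on $\{h_1=0\}$, and its gradient is $O(|z-z_1|)$. Also $\dist(z,\{h_1=0\})\le K|h_1(z)|$ there. Consequently
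\[
|\ell\cdot g(z)|\le K'|h_1(z)||z-z_1|\le K''|h_1(z)|^2+\gamma|z-z_1|^2.
\]
So $(*)$ occurs at $z_1$, with $\theta(y)=-\ell\cdot y+K''|\pi_1y|^2$, whose Hessian has rank $r_1\le d-1$. This is a contradiction. $\Box$

\subsection{Proof of Theorems \ref{t1} and \ref{t2}}\label{s42}

For $I\subset I_A$, let $C_I\subset\R^N$ be the convex cone of all finite sums
\begin{equation}\label{cone}
D(\eta,0)+\sum_ia_i\mathbf n(\tau_i,\omega_i)+s,
\end{equation}
where $\eta\in\R^n$, $a_i\ge0$, $(\tau_i,\omega_i)\in\mathcal T\times U_0$, and $s=(s_0,\dots,s_j,0)$ has $s_l\ge0$ for $l\in I$. By (\ref{dual}) and the density of $U_0$, every nonzero $\ell\in C_I^\circ$ lies in $\Lambda$, and has $\ell_l=0$ for $l\in\{0,\dots,j\}\setminus I$.

\begin{lem}\label{nodesc}
Let $(\bar u,\bar y)$ be locally optimal, let $Z$ and $G$ be as in Proposition \ref{lim}, let $z_0\in Z$ be critical, and put $C=C_{I(z_0)}$.
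\begin{description}
\item[(a)] If $\sigma\in\mathcal B(z_0)$, then $G(z_0)+D(0,\sigma)\notin-\Int C$.
\item[(b)] If $z_0$ is interior, relative to $Z$, to an admissible cone, then $z_0$ is not a descent point of $g(z)=G(z)+D(0,\sigma_z)$.
\end{description}
\end{lem}

{\bf Proof.} Suppose that one of the assertions fails. In case (a), we keep $z=z_0$ fixed throughout, and write $\sigma_z=\sigma$ and $g(z)=G(z)+D(0,\sigma)$. In case (b), $z$ varies in a small closed ball about $z_0$. In both cases, $D_\psi z=0$ and $D_iz=0$ for $i\in I(z_0)$, while $D_iz$ stays below a negative constant for $i\in I_A\setminus I(z_0)$. We take $\e$ in the sequence defining $G$.

{\it Step 1.} Put $\tilde u_{\e,z}=\bar u+\e v+\e^2\sigma_z$. We construct $U$-valued controls $u_{\e,z}$, continuous in $z$ for the $L^1$ norm, with $\|u_{\e,z}-\tilde u_{\e,z}\|_{L^1}=o(\e^2)$ uniformly. In case (a), a measurable selection of nearest points does this.

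In case (b) we glue such selections, following the idea of \cite{AC}. Take a cubical grid $\{z_l\}$ of mesh $\e^2$ covering the ball, with its multilinear partition of unity $\{\lambda_l\}$. Let $u_l(t)\in U$ be a measurable nearest point to $\tilde u_{\e,z_l}(t)$. Divide $[0,T]$ into consecutive intervals of lengths $T\lambda_l(z)$, and let $u_{\e,z}=u_l$ on the $l$th one. This is continuous in $z$. At most $2^{\dim Z}$ of the $\lambda_l(z)$ are nonzero. For each of them, admissibility gives $\|u_l-\tilde u_{\e,z}\|_{L^1}\le o(\e^2)+O(\e^3)$.

{\it Step 2.} Choose a simplex in $C$, of dimension $\dim\Span C$, with $-g(z_0)$ in its relative interior. Write its vertices in the form (\ref{cone}) with one finite list of pairs $(\tau_i,\omega_i)$. Barycentric coordinates then represent each point $c$ of the simplex by parameters $\eta,a_i,s$ which depend continuously on $c$.

The map $(z,c)\mapsto g(z)+c$ is a $C^1$ submersion to $\R^N$ at $(z_0,-g(z_0))$. So, on a small ball $\{b\in\R^N;\ |b|\le\beta\}$, there are continuous $z(b),c(b)$ with $g(z(b))+c(b)=b$. Let $\eta(b),a_i(b),s(b)$ be the parameters of $c(b)$, and $\xi(b)$ the first component of $z(b)$. Start the system at $\e\xi(b)+\e^2\eta(b)$. Use the control $\omega_i$ on the intervals $E_i$ of lengths $\e^2a_i(b)$, and $u_{\e,z(b)}$ elsewhere. The resulting value $\Phi_\e(b)$ of $\Phi$ is continuous in $b$. By Proposition \ref{exp},
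\[
\Xi_\e(b):=\e^{-2}\big(\Phi_\e(b)-\Phi(0)-\e Dz(b)\big)+s(b)\longrightarrow b
\]
uniformly on the ball.

Let $e_0=(1,0,\dots,0)$. For small $\e$, Brouwer's theorem gives a fixed point of $b\mapsto b-\Xi_\e(b)-\frac\beta2e_0$. At that point
\[
\Phi_\e(b)=\Phi(0)+\e Dz(b)-\e^2\big(s(b)+\tfrac\beta2e_0\big).
\]
The $\psi$ components vanish. The components with $i\in I(z_0)$ are nonpositive, and the component $0$ is negative if $0\in I(z_0)$. For $i\notin I(z_0)$, the first two terms dominate the third, and the component is negative. So we have feasible pairs of smaller cost arbitrarily close to $(\bar u,\bar y)$, a contradiction. $\Box$

\medskip
{\bf Proof of Theorem \ref{t1}.} Let $Z$ be any finite-dimensional space of directions containing $z$, let $G$ be given by Proposition \ref{lim}, and put $C=C_{I(z)}$. We first find $\ell\in C^\circ\setminus\{0\}$ such that
\begin{equation}\label{sep}
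\ell\cdot G(z)+\int_0^T\nabla_uH[t,\ell](\sigma)\,dt\le0,\qquad\forall\,\sigma\in\mathcal B(z).
\end{equation}
If $\sigma,\sigma'\in\mathcal B(z)$, then so is any function equal to $\sigma$ on a measurable set and to $\sigma'$ on its complement. By Lyapunov's convexity theorem, the set $\{G(z)+D(0,\sigma);\ \sigma\in\mathcal B(z)\}$ is therefore convex. If $\Int C\ne\emptyset$, Lemma \ref{nodesc}(a) lets us separate it from $-\Int C$, which gives (\ref{sep}).

If $\Int C=\emptyset$, take $\ell\in C^\perp\setminus\{0\}$. Then $\pm\ell\in\Lambda$, so $H(t,\bar y(t),p^\ell(t),\cdot)$ is constant on $U$ for a.e.\ $t$. Since $H$ is Lipschitz in $u$, for $\sigma,\sigma'\in\mathcal B(z)$ we get
\[
\int_0^T\big\{\hat H_t^\ell(0,\e v+\e^2\sigma)-\hat H_t^\ell(0,\e v+\e^2\sigma')\big\}dt=o(\e^2).
\]
Dominated convergence gives $\int_0^T\nabla_uH[t,\ell](\sigma-\sigma')\,dt=0$. So the left side of (\ref{sep}) does not depend on $\sigma$, and (\ref{sep}) holds for one of $\pm\ell$.

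Now take $Z=\R z$. By Taylor's formula, (\ref{chain}) and convexity, $\ell\cdot G(z)=\frac12Q_\mu(z)$ for a triple $\mu$ with first component $\ell$. This proves (\ref{one}). $\Box$

\medskip
{\bf Proof of Theorem \ref{t2}.} By Theorem \ref{t1} with $z=0$, second order multipliers exist. So $d\ge1$, and the case $\K=\{0\}$ is trivial.

Suppose first that $\dim Z<\infty$. In case (i), replace $Z$ by $\Span\K$. Take $G$ from Proposition \ref{lim}, and set
\[
g(z)=G(z)+D(0,\sigma_z),\qquad\HH_\ell=\{\mathcal Q_\mu;\ \mu\text{ is a triple with first component }\ell\}.
\]
By Lemma \ref{comp}, (\ref{dual}) and (\ref{chain}), we are in the setting of Section \ref{s41}, and $g\in\mathcal G$.

In case (i), let $\ell$ generate $\Lambda$. Inequality (\ref{sep}), with this $G$ and with $\sigma=\sigma_z$, gives $\ell\cdot g(z)\le0$ for every $z\in\K$. Theorem \ref{fd}(i) applies.

In cases (ii) and (iii), every $z\in\Int\K$ has $I(z)=I:=\{i\in I_A;\ D_i=0\text{ on }Z\}$. Put $C=C_I$. Then $C^\circ\subset\Lambda\cup\{0\}$, so $\dim\Span C^\circ\le d$. If $\Lambda$ is pointed, then $C^\perp=\{0\}$, and so $\Int C\ne\emptyset$. By Lemma \ref{nodesc}(b), $g$ has no descent point in $\Int\K$. Parts (ii) and (iii) of Theorem \ref{fd} give the two conclusions.

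Now let $Z$ be arbitrary. For each finite-dimensional subspace $Z'\subset Z$, the cone $\K\cap Z'$ satisfies the same hypothesis as $\K$. So we obtain a second order multiplier $\mu_{Z'}$, which we normalize by $|\ell|=1$. Direct these subspaces by inclusion. Since $\Lambda\cup\{0\}$ is closed, Lemma \ref{comp} gives a subnet converging to a second order multiplier $\mu$. The forms $\mathcal Q_{\mu_{Z'}}$ then converge to $\mathcal Q_\mu$ on every finite-dimensional subspace. Both the inequality in (i) and the bounds on $\ind_+$ pass to this limit. $\Box$

\subsection{Proof of Theorem \ref{t3}}\label{s43}

We use John's theorem \cite{J}: if the unit ball is the ellipsoid of least volume containing a convex body, then the body contains unit vectors $u_i$ such that $\sum c_iu_i=0$ and $\sum c_iu_iu_i^\top=\mathrm{Id}$ for some $c_i>0$.

\begin{lem}\label{john}
Let $U\subset\R^m$ be a closed convex cone which is not ellipsoidal. There is a $C^{1,1}$ function $g$, positively homogeneous of degree two and nonnegative on $U$, such that every $A\in\partial^2g$ takes a negative value on $U$.
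\end{lem}

{\bf Proof.} Write $U$ as the orthogonal sum of the linear space $U\cap(-U)$ and a pointed cone. The latter is not ellipsoidal. It is enough to construct $g$ on its span and compose with the orthogonal projection. So let $U\subset\R^r$ be pointed, with nonempty interior. Necessarily $r\ge3$.

{\it Step 1.} Choose linear coordinates $(x_0,x')$ in which $U$ is the cone over a convex body in $\{x_0=1\}$ whose ellipsoid of least volume is the unit ball. John's theorem gives $(1,u_i)\in U$ with $\sum c_i(1,u_i)(1,u_i)^\top=\mathrm{diag}(r-1,\mathrm{Id})$. After rescaling $x_0$, we therefore have vectors $w_i\in U$ with $\sum w_iw_i^\top=\mathrm{Id}$, and
\[
U\subset\hat U=\{x_0\ge0,\ q\ge0\},\qquad q(x)=(r-1)x_0^2-|x'|^2.
\]
Note that $q$ is harmonic. Let $\mathbb S$ be the unit sphere and $\Sigma=U\cap\partial\hat U\cap\mathbb S$. Since $U\ne\hat U$, and $\hat U$ is the convex hull of its boundary, $\Sigma$ is a proper closed subset of $\partial\hat U\cap\mathbb S$. Hence $\Sigma$ has measure zero and $\mathbb S\setminus\Sigma$ is connected.

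{\it Step 2.} Let $\mathcal E=\Delta_{\mathbb S}+2r$. We claim that some $\varphi\in C^\infty(\mathbb S)$ satisfies $\mathcal E\varphi<0$ on $\mathbb S$ and $\varphi>0$ on $U\cap\mathbb S$. Otherwise, the linear space of pairs $(-\mathcal E\varphi,\varphi|_{U\cap\mathbb S})$ misses the open cone of strictly positive pairs in $C(\mathbb S)\times C(U\cap\mathbb S)$. The Hahn--Banach theorem gives finite nonnegative measures $\nu$ on $\mathbb S$ and $\nu'$ on $U\cap\mathbb S$, not both zero, with $\mathcal E\nu=\nu'$ in the sense of distributions.

Since $\mathcal Eq=0$, we have $\int q\,d\nu'=0$, so $\nu'$ is supported in $\Sigma$. On $\mathbb S\setminus\Sigma$, then, $\nu$ is a smooth nonnegative solution of $\mathcal E\nu=0$. This set contains the closed hemisphere $\mathbb S_-=\{x_0\le0\}$. Green's formula with the eigenfunction $-x_0$, whose eigenvalue is $r-1$, gives
\[
-(r+1)\int_{\mathbb S_-}|x_0|\,\nu=\int_{\partial\mathbb S_-}\nu\ge0.
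\]
Thus $\nu=0$ on $\mathbb S_-$, and by the strong maximum principle on all of $\mathbb S\setminus\Sigma$. But $\Delta_{\mathbb S}\nu$ is a finite measure, so Green's representation formula shows that $\nu$ is an integrable function. As $\Sigma$ is a null set, $\nu=0$, and then $\nu'=0$. This contradiction proves the claim.

{\it Step 3.} Put $g(x)=|x|^2\varphi(x/|x|)$. Then $g$ is $C^{1,1}$, $g\ge0$ on $U$, and $\Delta g\le\max\mathcal E\varphi<0$ away from the origin. By (\ref{supp}), each $A\in\partial^2g$ satisfies $\sum_iA(w_i)=\tr A<0$. $\Box$

\medskip
{\bf Proof of Theorem \ref{t3}(i).} We first find $C^{1,1}$ functions $g_1,\dots,g_d$ on $\R^m$, positively homogeneous of degree two, with the following properties. First, $\max_ig_i\ge0$ on $U$. Second, for every convex combination $g$ of them, each $A\in\partial^2g$ takes a negative value on $U$. There are three cases.

{\it Case 1: $d=1$ and $U$ is not ellipsoidal.} This is Lemma \ref{john}.

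{\it Case 2: $d\ge2$ and $U$ is not a linear space.} Choose $v_0\in\ri U$, and a linear form $b\ge0$ on $U$ with $b(v_0)=1$. Choose a linear form $a$, not identically zero on $U$, with $a(v_0)=0$. Then $(a,b)$ takes on $U$ all values near $(0,1)$. Put
\[
g_1=a|a|+ab-\tfrac12a^2,\qquad g_2=\dots=g_d=-a|a|-ab-\tfrac12a^2.
\]
On $U$ we have $\max_ig_i=\frac12a^2+|a|b\ge0$. A convex combination is $g=c(a|a|+ab)-\frac12a^2$ with $|c|\le1$. Each $A\in\partial^2g$ has the form $(2c'-1)a^2+2cab$ with $|c'|\le|c|$. If $c\ne0$, this is negative when $b=1$ and $a$ is small with $ca<0$. If $c=0$, it equals $-a^2$.

{\it Case 3: $d\ge3$ and $U$ is a linear space.} Take a real linear map $\zeta:\R^m\to\mathbb C$ with $\zeta(U)=\mathbb C$, and the classical forms
\[
g_l=\mathrm{Re}(e^{2\pi\mathrm il/3}\zeta^2)-\tfrac12|\zeta|^2,\qquad l=1,\dots,d.
\]
Their maximum is nonnegative. Every convex combination has negative trace as a form in $\zeta$.

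Now take $T=1$ and the state $(y,\eta)\in\R^m\times\R$. Minimize $\eta(1)$ subject to
\[
\dot y=u\in U,\quad\dot\eta=0,\quad y(0)=0,\quad g_i(y(1))-\eta(1)\le0\quad(i=1,\dots,d).
\]
Since $y(1)\in U$, the zero pair is optimal. Its multipliers are the nonzero $\ell$ with $\ell_1,\dots,\ell_d\le0$, $\ell_0=\sum_{i\ge1}\ell_i$ and $\ell_\psi=0$; for these, $p^\ell=0$. So $\Lambda$ is pointed and spans a space of dimension $d$. The directions $z=(0,v)$ with constant $v\in U$ form an admissible cone with $\sigma_z=0$. For any second order multiplier, $\mathcal Q_\mu(z)=\ell_0A(v)$, where $\ell_0<0$ and $A\in\partial^2\big(\sum_{i\ge1}(\ell_i/\ell_0)g_i\big)$. This is positive for some $v\in U$. $\Box$

\medskip
{\bf Proof of Theorem \ref{t3}(ii).} Let $\beta=2/(1+\alpha)>1$, $T=1$, $M=\R^3$ and
\[
U=\{u\in\R^3;\ |u_1|\le1,\ |u_2|^\beta\le u_3\le1\}.
\]
Minimize $y_3(1)-y_1(1)^2$ subject to $\dot y=u\in U$, $y(0)=0$ and $y_2(1)-|y_1(1)|^{1+\alpha}=0$. Since $U$ is closed and convex, $y(1)\in U$. Hence $y_3(1)\ge|y_2(1)|^\beta=y_1(1)^2$ for every feasible pair, and the zero pair is optimal.

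Let $\ell'$ be the component of a multiplier that belongs to the last constraint. Then $p^\ell=(0,\ell',\ell_0)$. The maximum condition gives $\ell'u_2+\ell_0|u_2|^\beta\le0$ for $|u_2|\le1$, so $\ell'=0$. Thus $\Lambda$ is a ray. For $\ell_0=-1$ we have $H=-u_3$ and $\mathcal L=y_1(1)^2-y_3(1)+y_3(0)$, which are polynomials. The direction $z=(0,v)$ with $v\equiv(1,0,0)$ is critical, and $0\in\mathcal B(z)$. For $\sigma=0$, the left side of (\ref{one}) equals $1$. $\Box$

\end{document}
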